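\documentclass{article}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Asm}[Th]{Assumption}
\newtheorem{Def}[Th]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{d_{\mathrm{H}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathcal{I}}

\title{Certifying $O(n\log n)$ Convergence of Gibbs Samplers\\ for Spin Systems by Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Couplings give bounds on the distance between a Markov chain and its target that can be estimated by simulation. These bounds may stay vacuous long after the chain has converged. We construct bounds that become informative after the optimal order of iterations. They apply to the random-scan Gibbs sampler on $n$ sites, for marginally bounded and totally connected spin systems of bounded degree, and for Ising models with an interaction matrix of bounded norm and polynomially bounded fields. They are valid at every temperature and are estimated at polynomial cost. They fall below $\epsilon$ after $O(n\log(n/\epsilon))$ iterations whenever all conditionals of the target have relaxation time $O(n)$; for Ising models the condition is on the tempered targets under all external fields. The user does not need to know that this condition holds. On the high-temperature Sherrington--Kirkpatrick model, where it does hold, every Markovian $L$-lag coupling needs exponentially many iterations. We also treat general discrete or continuous targets with bounded log-densities, using a Gibbs sampler with a randomized block scan. There the certified number of sweeps is quadratic in the worst conditional mixing time, up to logarithmic factors. Our bound on the divergence from the target holds in expectation, and our finite-sample guarantee concerns the distance between two times of the chain.
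\end{abstract}

\section{Introduction}

A user of Markov chain Monte Carlo (MCMC) must decide when the law $\pi_t$ of the chain at time $t$ is close enough to the target $\pi$. For Gibbs samplers on $n$ sites, theory now gives sharp answers in many cases. Under spectral independence and related conditions, $O(n\log n)$ single-site updates suffice \citep{alo,clv,chen_eldan}, and this order cannot be improved on graphs of bounded degree \citep{hayes_sinclair}. These conditions involve exponentially many conditional distributions and are verified model by model. They are of little help to a user whose target has not been analyzed.

Convergence diagnostics use simulation instead. Comparisons of summary statistics \citep{gelman_rubin} can reveal a failure but cannot rule one out; see \citet{smola} and \citet{mirsohi} for recent work. Upper bounds can be obtained from coupled chains \citep{johnson}. In particular \citet{bjv} show that if two chains with a time lag $L$ are coupled so as to meet at time $\tau^{(L)}$, then the total variation (TV) distance satisfies
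\begin{equation}\label{eq:llag}
\TV(\pi_t,\pi)\le \E\Big[\max\Big(0,\Big\lceil\frac{\tau^{(L)}-L-t}{L}\Big\rceil\Big)\Big].
\end{equation}
Refinements and alternatives appear in \citet{craiu_meng}, \citet{corenflos_dau} and \citet{phan}. All of them are only as good as the coupling. Lagged couplings are efficient when they contract \citep{papp_power}, but some rapidly mixing chains have no efficient Markovian coupling \citep{kumar_ramesh}. For chains described by arbitrary circuits, diagnosing convergence is computationally hard by any method \citep{bbm}. It is therefore natural to ask when a bound that assumes nothing about mixing, and has polynomial cost, can become informative at the right time.

We construct such bounds for the random-scan Gibbs sampler on two classes of targets: spin systems of bounded degree satisfying standard regularity conditions, and Ising models with an interaction matrix of bounded norm. Both classes contain slowly mixing models, and the bounds are valid throughout. If a natural family of conditional or tempered versions of the target has relaxation time $O(n)$, the bounds are small after $O(n\log n)$ iterations. Thus, in the bounded-degree class, optimal mixing of the target and its conditionals can be turned into a certificate for the user's chain by simulation alone. We know of no earlier diagnostic with this property. No coupling is used. We reveal information about a state of the chain a little at a time, and measure how strongly each piece changes the prediction of the next.

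Two limitations should be kept in mind. As with \eqref{eq:llag}, the bound on the divergence from $\pi$ is expressed through expectations, which a finite simulation can estimate poorly. Our finite-sample guarantee is for $\TV(\pi_t,\pi_{t+L})$, with a lag $L$ chosen by the user. Also, it is the certified number of iterations that is optimal. The cost of the certificate is a polynomial of large degree.

Section \ref{sec:method} presents the bounds and the main results, and relates them to earlier work. Section \ref{sec:applications} gives applications, including an exponential separation from \eqref{eq:llag}. Section \ref{sec:general} treats targets with no graphical or Ising structure, for a modified scan. Proofs are in the appendix.

\section{Free energy bounds with a random lag}\label{sec:method}

Let $\pi=\gamma/Z$ be a distribution on $n\ge2$ sites, each taking $q\ge2$ values, with support $\mathcal X$. We can evaluate $\gamma$, and we scale it so that $\gamma\ge1$ on $\mathcal X$. Let $H\ge\max(n,\log Z)$ be known. The kernel $P_i$ resamples site $i$ from its full conditional, and $K=n^{-1}\sum_iP_i$. The chain $(X_t)_{t\ge0}$ has kernel $K$ and starts from any distribution $\pi_0$ on $\mathcal X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\KL$ for the Kullback--Leibler divergence. Costs are counted in exact arithmetic.

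\begin{Def}\label{def:sparse} (Sparse models, with constants $q$, $d\geq 1$ and $b\le1/2$.)
The function $\gamma$ is a product of nonnegative factors on the vertices and edges of a graph of degree at most $d$. Conditionally on any feasible assignment of any set of sites, each single-site probability is zero or at least $b$, and the states of positive probability are connected by single-site changes. A polynomial-time routine decides whether a partial assignment is feasible, and completes it if so.
\end{Def}

These are the marginally bounded, totally connected spin systems of \citet{clv}. Every state has probability at least $b^n$. Scaling $\gamma$ to equal $b^{-n}$ at one state, we can take $H=2n\log(1/b)$.

\begin{Def}\label{def:ising} (Ising models, with constant $\beta\ge1$.)
The state space is $\{-1,1\}^n$ and $\gamma(x)\propto\exp(\frac12x^\top Jx+h^\top x)$, with $0\preceq J\preceq\beta I_n$ and $h\in\mathbb R^n$.
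\end{Def}

The diagonal of $J$ does not affect $\pi$, so this covers every symmetric matrix of norm at most $\beta/2$. We can take $H=(1+\beta)n+2\sum_i|h_i|$.

An \emph{observation} of a state $x$ is a pair $(i,a)$, where $i$ is a uniformly chosen site and $a\sim p_i(\cdot|x)$. For a list $o$ of independent observations, let $p(o|x)=\prod_{(i,a)\in o}p_i(a|x)$. We call $o$ feasible if $p(o|x)>0$ for some $x\in\mathcal X$. It then defines the posterior and the predictive probabilities
\[
\pi^o(x)\propto\pi(x)p(o|x),\qquad \pi^o_i(a)=\sum_x\pi^o(x)p_i(a|x).
\]
We choose the observations so that, after $m$ of them, the posterior equals or is close to a tractable distribution $\hat\pi^o$.
\begin{itemize}
\item For sparse models, an observation reveals a site: $p_i(a|x)=\mathbf 1(x_i=a)$. We set $A=\lceil\log(2edq/b^6)\rceil$, $m=An$, $\zeta_0=0$ and $\hat\pi^o=\pi^o$. The unobserved sites form small components, so that $\pi^o$ can be computed by enumeration.
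\item For Ising models, we choose $\omega\le(\beta n)^{-3/2}/2$ with $1/\omega$ an integer, and let $p_i(a|x)=\{1+a\omega(J^{1/2}x)_i\}/2$ for $a=\pm1$. We set $A=\beta$, $b=1/4$, $m=n/\omega^2$ and $\zeta_0=4n\omega(\beta n)^{3/2}$. The tractable distribution is the product measure
\[
\hat\pi^o(x)\propto\exp(h_o^\top x),\qquad h_o^\top x=h^\top x+\omega\sum_{(i,a)\in o}a\,(J^{1/2}x)_i .
\]
\end{itemize}
In both cases each $\pi_i^o(a)$ is zero or at least $b$.

We estimate $\pi_i^o$ as follows. Run $N$ independent random-scan Gibbs samplers targeting $\pi^o$, for $N$ iterations each, from a state in the support of $\pi^o$ that depends only on $o$. Average $p_i(\cdot|y)$ over the final states $y$. Let $r^o_i$ be the Euclidean projection of this average onto the probability vectors that are at least $b$ on feasible values and zero elsewhere. Each list $o$ has its own random numbers, independent of everything else. We write $r^o$ for the vector of all $r_i^o(a)$ with $(i,a)$ feasible after $o$. We write $\hat r^o$ for the corresponding vector of predictive probabilities under $\hat\pi^o$. The estimates $r^o$ may be very poor, and this will not affect validity.

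Finally choose a threshold $\kappa\in[0,m/2]$ and set
\[
\Gamma=1+2Ae^{2\kappa}/b,\qquad \Lambda=\Gamma n.
\]

\begin{algorithm}[H]\caption{Sampling the statistics $W$ and $D$ at a state $x$}\label{algo:main}
\DontPrintSemicolon
Draw $m$ observations $(i_1,a_1),\dots,(i_m,a_m)$ of $x$, and let $o_k$ list the first $k$\;
\For{$o=o_0,\dots,o_{m-1}$}{
Compute $r^o$, and $r^{(o,j,a)}$ for every feasible extension of $o$ by one observation $(j,a)$\;
Form the matrix $M^o_{ic,ja}=r_i^{(o,j,a)}(c)/r_i^o(c)-1$, indexed by feasible pairs\;
Set $\eta(o)=\max(0,\|M^o\|-\kappa n/m)+|M^or^o|$\;
}
\Return
\[
W=\log\frac{\gamma(x)\,p(o_m|x)}{\hat\pi^{o_m}(x)\prod_{k=1}^m r_{i_k}^{o_{k-1}}(a_k)},\qquad
D=\Gamma\Big(\zeta_0+\frac mn|\hat r^{o_m}-r^{o_m}|^2+m\sum_{k=0}^{m-1}\eta(o_k)\Big)
\]
\end{algorithm}

The variable $W$ estimates $\log Z$. The variable $D$ is a penalty for strong correlations and for inconsistent predictions. We write $W(x)$ and $D(x)$ for the output at $x$.

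Let $G$ be a Geometric variable on $\{1,2,\dots\}$ with mean $\Lambda$, independent of the chain. Define
\begin{equation}\label{eq:V}
V_t=\begin{cases}W(X_{t-G})-D(X_{t-G})&\text{if }G\le t,\\0&\text{otherwise,}\end{cases}
\qquad B_{t,L}=W(X_t)+W(X_{t+L})-2V_t.
\end{equation}
We also use an importance sampling estimator of $Z$. For $k=1,\dots,m$ draw $i_k$ uniformly and $a_k\sim r_{i_k}^{o_{k-1}}$, then draw $x\sim\hat\pi^{o_m}$. Let $\hat Z=e^W$, with $W$ given by the formula in Algorithm \ref{algo:main}.

\subsection{Main results}

The first result makes no assumption on how fast any chain mixes.

\begin{Th}\label{th:valid} (Upper bounds.)
For every sparse or Ising model, every $\pi_0$, every $N\ge1$ and $\kappa\in[0,m/2]$, and all $t,L\ge0$,
\begin{align}
\KL(\pi_t\|\pi)&\le\log\E[\hat Z]-\E[V_t],\label{eq:kl}\\
\TV(\pi_t,\pi_{t+L})^2&\le\E[B_{t,L}].\label{eq:tv}
\end{align}
\end{Th}

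By Pinsker's inequality, the right-hand side of \eqref{eq:kl} also bounds $2\TV(\pi_t,\pi)^2$.

We say that a distribution $\nu$ has relaxation time at most $Cn$ if
\[
\Var_\nu(f)\le C\sum_{i=1}^n\E_\nu[\Var_\nu(f|X_{-i})]\quad\text{for all }f.
\]
Equivalently, its random-scan Gibbs sampler has spectral gap at least $1/(Cn)$.

\begin{Asm}\label{asm:gap} (Linear relaxation time.)
For a sparse model, $\pi$ and all its conditionals given a set of sites have relaxation time at most $Cn$. For an Ising model, the model with interaction $sJ$ has relaxation time at most $Cn$, for every $s\in[0,1]$ and every external field.
\end{Asm}

The next theorem is our main result.

\begin{Th}\label{th:sharp} (The bounds are informative at the optimal time.)
Fix the constants of the class and the threshold $\kappa$. There is a constant $c$, depending only on these, such that the following holds. Let $m\ge2\kappa$ and $\epsilon\in(0,1)$. Take $N\ge c(m^4n^4\epsilon^{-2}+nH)$ and, for an Ising model, $1/\omega\ge cn^3/\epsilon$. Suppose that Assumption \ref{asm:gap} holds with $C\le b\kappa/(15A)$. Then for every $\pi_0$, every $L\geq 0$ and every
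\[
t\ge\Gamma n\log(6H/\epsilon),
\]
the right-hand sides of \eqref{eq:kl} and \eqref{eq:tv} are at most $\epsilon$. Moreover $\E|\hat Z/Z-1|\le\sqrt\epsilon$.
\end{Th}

The constant $\Gamma$ does not depend on $n$. The certified time is therefore $O(n\log(n/\epsilon))$ for sparse models, and for Ising models with polynomially bounded fields. Since $B_{t,L}$ is bounded, averaging independent copies gives a test with a finite-sample guarantee.

\begin{Cor}\label{cor:test} (A test.)
Fix the constants of the class and $\kappa$, and let $m\ge2\kappa$ and $\epsilon,\alpha\in(0,1)$. There is a test, with expected cost polynomial in $n$, $H$, $t$, $L$, $1/\epsilon$ and $\log(1/\alpha)$, with two properties.
\begin{enumerate}
\item For every model in the class, if $\TV(\pi_t,\pi_{t+L})>\epsilon$, it accepts with probability at most $\alpha$.
\item If Assumption \ref{asm:gap} holds with $C\le b\kappa/(15A)$ and $t\ge\Gamma n\log(18H/\epsilon^2)$, it accepts with probability at least $1-\alpha$.
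\end{enumerate}
\end{Cor}

Suppose that some polynomial bound on the mixing time is known, however crude. We can then choose a polynomial $L$ with $\TV(\pi_{t+L},\pi)\le\epsilon$, and acceptance certifies that $\TV(\pi_t,\pi)\le2\epsilon$.

We sketch the proof. Define the free energy
\[
F(\mu)=\sum_x\mu(x)\log\frac{\mu(x)}{\gamma(x)}=\KL(\mu\|\pi)-\log Z .
\]
Write $\E_\mu$ for expectation when the input $x$ has law $\mu$. We show that there is a random distribution $R$ such that, for every $\mu$,
\begin{equation}\label{eq:key}
\E[\KL(\mu\|R)]\;\le\;F(\mu)+\E_\mu[W]\;\le\;\Lambda\{F(\mu)-F(\mu K)\}+\E_\mu[D].
\end{equation}
The middle term is a sum of $m$ prediction errors and one final error. The final error is controlled by the decrease of $F$ in one iteration, because the last posterior is tractable. Each prediction error is at most $1+O(\kappa/m)$ times the next, up to the observed penalty $\eta$. The $m$ steps thus cost a factor $e^{O(\kappa)}$, whatever the dimension. Applied to $\mu=\pi_0,\pi_1,\dots$, inequality \eqref{eq:key} is a linear recursion for the unknown numbers $F(\pi_s)$, driven by terms that we can estimate. Solving it produces the Geometric lag.

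\subsection{Choice of the threshold and of the lag}

The threshold $\kappa$ is a guess at the strength of the correlations. If it is too small, the penalty $D$ makes the bounds large, and they remain true. Increasing it raises $\Lambda$. For a given $t$, one can take the largest $\kappa\le m/2$ with $\Gamma n\log(6H/\epsilon)\le t$.

The lag $L$ sets the horizon of the finite-sample guarantee. If the chain stays in one mode until time $t+L$, the left-hand side of \eqref{eq:tv} may be small although $\pi_t$ is far from $\pi$. Inequality \eqref{eq:kl} remains true in that case, but possibly only because $\hat Z$ takes very large values with very small probability. The bimodal example of \citet{bjv} shows the same issue for \eqref{eq:llag}.

\subsection{Comparison with earlier work}

The statistic $W$ is a version of the marginal likelihood estimator of \citet{chib}, and of the hypothetical scanning method of \citet{white_meirovitch}. \citet{grosse} turn estimates of $\log Z$ into divergence bounds for annealed samplers, given an exact draw from the target. The use of a small decrease in entropy as evidence of local equilibrium follows \citet{local}. \citet{blanca} use entropy factorization for identity testing, and assume that it holds.

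Inequality \eqref{eq:key} builds on known proofs of optimal mixing. Revealing sites until the graph breaks into small pieces, and comparing the entropies of successive levels, are ideas of \citet{clv}. Our Ising observations are a binary version of the Gaussian decompositions of \citet{bb} and \citet{chen_eldan}. That a spectral gap bounds correlations is shown in \citet{ajkpv}. \citet{huang} derive weak Poincar\'e inequalities from typical, rather than worst-case, localization paths. These works use properties of the true posteriors. The new point is that \eqref{eq:key} holds for arbitrary estimates $r^o$, with every error term observable under the law of the running chain. It can therefore be used without trusting the inner samplers, and without access to draws from $\pi$.

\section{Applications}\label{sec:applications}

\subsection{Spin systems of bounded degree}

On graphs of degree at most $d$, Definition \ref{def:sparse} covers Ising and Potts models with bounded couplings and fields, independent sets and matchings at any fixed activity, and proper colourings with $q\ge d+2$. Theorem \ref{th:valid} applies to all of them.

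Suppose that the Gibbs samplers of the target and of its conditionals have mixing times $t_{\mathrm{mix}}(\epsilon)\le C'n\log(n/\epsilon)$ for all $\epsilon$. The relaxation time satisfies $t_{\mathrm{mix}}(\epsilon)\ge(t_{\mathrm{rel}}-1)\log(1/(2\epsilon))$ \citep[Chapter 12]{levin_peres}. Letting $\epsilon\to0$ gives Assumption \ref{asm:gap} with $C=C'+1$. So, for a large enough constant $\kappa$, Theorem \ref{th:sharp} applies to every sparse family that mixes optimally in this sense, whether or not this has been proved. Known examples are the hard-core model below the uniqueness threshold and weighted matchings \citep{clv}.

\subsection{The Sherrington--Kirkpatrick model}

Let $\pi(x)\propto\exp(\frac12x^\top Qx)$ on $\{-1,1\}^n$. The matrix $Q$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathcal N(0,\beta_0^2/n)$ variables. Let $\pi_0$ be uniform.

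\begin{Prop}\label{prop:sk}
Fix $\beta_0\in(0,1/4)$. There is $c>0$ such that, with probability tending to one over $Q$, both of the following hold.
\begin{enumerate}
\item With a constant $\kappa$ and the parameters of Theorem \ref{th:sharp}, the bounds \eqref{eq:kl} and \eqref{eq:tv} are at most $\epsilon$ after $O(n\log(n/\epsilon))$ iterations.
\item For every Markovian coupling of $K$ with independent initial states, every $L\geq 1$ and every $t$, the right-hand side of \eqref{eq:llag} is at least $1-(t+1)e^{-cn}$.
\end{enumerate}
\end{Prop}

The second part reflects the damage spreading known in spin glasses \citep{derrida}. When two states differ on a small fraction $u$ of the sites, disagreements are created at a rate of order $\sqrt u$ and removed at a rate of order $u$. No choice of lag or of joint kernel avoids this.

\section{Assessing convergence for general targets}\label{sec:general}

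We now drop the graphical and Ising structure and allow continuous variables. Let $(E,\lambda)$ be a standard probability space, and take densities with respect to products of $\lambda$. The target on $E^n$ has density $\gamma/Z$ with $1\le\gamma\le e^H$. Its full conditionals can be sampled and evaluated, and their densities are at most $q\ge2$. The density of $\pi_0$ is at most $\gamma$. After rescaling $\gamma$, this covers every positive target on $\{1,\dots,q\}^n$, with any $\pi_0$.

The result below is for a modified scan. A \emph{sweep} of a set $U$ updates its sites once each, in increasing order. Fix an integer $T\ge1$. One iteration of the kernel $K$ now draws $u\in\{1,\dots,n\}$ with probability proportional to $1/u$, and a uniform set $U$ of $u$ sites. It performs $T$ sweeps of $U$, then $T$ sweeps of all sites. Set
\[
\ell=3\log(9q(N+1)),\qquad\Lambda=3\ell T(1+\log n).
\]
For $i\in U$, a \emph{probe} of $(U,i)$ from a state runs $T$ sweeps of $U$ and returns the full conditional density used in the last update of site $i$.

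\begin{algorithm}[H]\caption{Sampling $W$ and $D$ at a state $x$, for a general target}\label{algo:general}
\DontPrintSemicolon
Draw a uniform permutation $\sigma$ of the sites\;
\For{$k=1,\dots,n$, with $U=\{\sigma_k,\dots,\sigma_n\}$}{
Let $p_k$ be the average of $N$ independent probes of $(U,\sigma_k)$ from $x$\;
Let $x'$ equal $x$ outside $U$, and equal a fixed element of $E$ on $U$\;
Let $g_1,\dots,g_N$ be independent probes of $(U,\sigma_k)$ from $x'$\;
Set $r_k=(1+g_1+\dots+g_N)/(N+1)$, and draw $a_k\sim\lambda$\;
}
\Return $W=\log\gamma(x)-\sum_k\log r_k(x_{\sigma_k})$ and $D=2\ell\sum_k\big(\sqrt{p_k(a_k)}-\sqrt{r_k(a_k)}\big)^2$
\end{algorithm}

Define $V_t$ and $B_{t,L}$ by \eqref{eq:V}. Let $\hat Z=e^W$, where now each $x_{\sigma_k}$ is drawn in turn from $r_k$.

\begin{Th}\label{th:general}
In this setting, \eqref{eq:kl} and \eqref{eq:tv} hold for all $T\ge1$, $N\ge2$ and $t,L\ge0$. Suppose further that, for every $U$ and $x$, the law after $T_*$ sweeps of $U$ from $x$ is within $1/4$ of $\pi(\cdot|x_{-U})$ in TV. If $T\ge T_*\lceil\log_2N\rceil$ and $t\ge1+\Lambda\log N$, then both right-hand sides are at most $6(H+42\ell nq)/N$.
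\end{Th}

Accuracy $\epsilon$ is thus certified after $O(T_*^2\log^5(nqH/\epsilon))$ sweeps, with no polynomial factor in the dimension. The algorithm compares only one-dimensional distributions.

\section{Discussion}

The proposed bounds hold without any assumption on mixing, and they certify the optimal order of iterations under Assumption \ref{asm:gap}. The proof uses that assumption only for the posteriors that Algorithm \ref{algo:main} actually meets; see \eqref{eq:error}. It therefore tolerates slow posteriors, provided that they are met with a small enough inverse-polynomial probability.

Several questions remain. The constant $\Gamma$ is exponential in $C$, so Theorem \ref{th:sharp} is weak near a phase transition. Theorem \ref{th:general} has polynomial dependence on the mixing time, but it changes the scan, and we do not know whether it holds for the usual ones. We have not optimized the cost of the certificates or tested them numerically, and a good coupling, when available, is far cheaper. Reusing the inner chains across successive observations would be a natural first step towards a practical version.

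\appendix
\section{Proofs}

We use three standard facts. First, for a set $U$ of sites let
\[
\I_U(\mu)=\E_\mu\big[\KL(\mu(\cdot|X_{-U})\,\|\,\pi(\cdot|X_{-U}))\big],
\]
and write $\I_i=\I_{\{i\}}$ and $\I=\sum_i\I_i$. The chain rule gives
\begin{equation}\label{eq:dissip}
\I_i(\mu)=\KL(\mu\|\mu P_i)=F(\mu)-F(\mu P_i).
\end{equation}
Second, for probability vectors $\alpha$ and $\nu$,
\begin{equation}\label{eq:pinsker}
|\alpha-\nu|^2\le2\TV(\alpha,\nu)^2\le\KL(\alpha\|\nu)\le\sum_a\frac{(\alpha(a)-\nu(a))^2}{\nu(a)}.
\end{equation}
Third, if $\nu=\bigotimes_U\nu_U$ is a product over blocks $U$ and $\alpha$ has block marginals $\alpha_U$, then
\begin{equation}\label{eq:tensor}
\sum_U\KL(\alpha_U\|\nu_U)\le\KL(\alpha\|\nu)\le\sum_U\E_\alpha\big[\KL(\alpha(\cdot|X_{-U})\|\nu_U)\big].
\end{equation}
By convexity, each term of the first sum is at most the corresponding term of the last.

\subsection{The random lag}

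\begin{Lem}\label{lem:lag}
Let $K$ be $\pi$-invariant. Suppose that $F(\pi_0)\le0$, that $\E[\hat Z]=Z$, and that \eqref{eq:key} holds for every $\mu=\pi_s$, with $\Lambda\ge1$ and with $R$ not depending on $s$. Then \eqref{eq:kl} and \eqref{eq:tv} hold.
\end{Lem}

\begin{proof}
Write $F_s=F(\pi_s)$. The second inequality in \eqref{eq:key} gives
\[
F_{s+1}\le(1-1/\Lambda)F_s-\E_{\pi_s}[W-D]/\Lambda .
\]
Iterating and using $F_0\le0$,
\[
F_t\le-\sum_{j=1}^t\frac1\Lambda\Big(1-\frac1\Lambda\Big)^{j-1}\E_{\pi_{t-j}}[W-D]=-\E[V_t].
\]
This is \eqref{eq:kl}. For each realization of $R$, the triangle inequality and Pinsker's inequality give
\[
\TV(\pi_t,\pi_{t+L})^2\le\KL(\pi_t\|R)+\KL(\pi_{t+L}\|R).
\]
Take expectations and apply the first inequality in \eqref{eq:key}. Since $F_{t+L}\le F_t\le-\E[V_t]$, we obtain \eqref{eq:tv}.
\end{proof}

\subsection{The posterior after $m$ observations}

\begin{Lem}\label{lem:ising}
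Consider an Ising model and a list $o$ of $k\le m$ observations, of which $n_i$ have index $i$. Let
\[
\bar n(o)=\max_i|\omega^2n_i-k/m|,\qquad\zeta(o)=\beta n\,\bar n(o)+\omega(\beta n)^{3/2}.
\]
Then
\[
\pi^o(x)\propto\exp\Big(\frac{1-k/m}2\,x^\top Jx+h_o^\top x+\xi(x)\Big),\qquad\sup_x|\xi(x)|\le\zeta(o).
\]
Whatever the observed state, $\E[\zeta(o_m)]\le2\omega(\beta n)^{3/2}=\zeta_0/(2n)$.
\end{Lem}

\begin{proof}
Let $z=J^{1/2}x$, so that $|z|^2=x^\top Jx\le\beta n$ and $\omega|z_i|\le\omega\sqrt{\beta n}\le1/2$. For $|y|\le1/2$ we have $|\log(1+y)-y+y^2/2|\le|y|^3$. Hence, up to a constant, $\log p(o|x)$ equals $(h_o-h)^\top x-\frac12\sum_i\omega^2n_iz_i^2$ plus a remainder. The remainder is at most
\[
\sum_in_i\omega^3|z_i|^3\le(1+\bar n)\,\omega(\beta n)^{3/2}\le\omega(\beta n)^{3/2}+\beta n\bar n/2
\]
in absolute value. Replacing each $\omega^2n_i$ by $k/m$ costs at most $\beta n\bar n/2$ more. This proves the first claim. In $o_m$ each $n_i$ is Binomial$(m,1/n)$, so $\E[\bar n^2]\le\omega^4\sum_i\Var(n_i)\le\omega^4m=n\omega^2$. The second claim follows since $\beta\ge1$.
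\end{proof}

For a distribution $\mu$ on $\mathcal X$, define $\mu^o$ and $\mu_i^o$ as we did for $\pi$. Let $v^o$ be the vector of the $\mu_i^o(a)$, indexed like $r^o$.

\begin{Lem}\label{lem:terminal}
Let $o=o_m$ consist of observations of $X\sim\mu$. In both classes,
\[
S:=\E[\KL(\mu^o\|\hat\pi^o)]\le\I(\mu)+\zeta_0,\qquad\frac mn\,\E|v^o-\hat r^o|^2\le A\{\I(\mu)+\zeta_0\}.
\]
\end{Lem}

\begin{proof}
\emph{Ising models.} By Lemma \ref{lem:ising}, the full conditionals of $\pi^o$ are within a factor $e^{2\zeta(o)}$ of those of the product measure $\hat\pi^o$. By \eqref{eq:tensor},
\[
S\le\sum_i\E\big[\KL(\mu^o(\cdot|X_{-i})\|\pi^o(\cdot|X_{-i}))\big]+2n\E[\zeta(o)].
\]
Given $X_{-i}$, consider the joint laws of $(X_i,o)$ under $\mu$ and under $\pi$. The observations have the same conditional law in both, so the divergence between these joint laws has expectation $\I_i(\mu)$. By the chain rule, the $i$th term above is at most $\I_i(\mu)$. This proves the first bound.

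Let $y$ be the difference between the mean vectors of $\mu^o$ and $\hat\pi^o$. Then
\[
\frac mn|v^o-\hat r^o|^2=\frac12|J^{1/2}y|^2\le\frac\beta2|y|^2\le\beta\,\KL(\mu^o\|\hat\pi^o),
\]
by Pinsker's inequality at each site and \eqref{eq:tensor}. This proves the second bound.

\emph{Sparse models.} We first show that, for a set $U$ of $k\ge1$ sites,
\begin{equation}\label{eq:block}
\I_U(\mu)\le b^{-6k}\sum_{i\in U}\I_i(\mu).
\end{equation}
Fix $x_{-U}$, let $\nu=\pi(\cdot|x_{-U})$, and let $g^2$ be the density of $\mu(\cdot|x_{-U})$ with respect to $\nu$, with $g\geq 0$. Every atom of $\nu$ has mass at least $b^k$, so $g^2\le b^{-k}$. Also $\min g\le1\le\max g$. By \eqref{eq:pinsker},
\[
\KL(g^2\nu\|\nu)\le\E_\nu[(g+1)^2(g-1)^2]\le4b^{-k}(\max g-\min g)^2.
\]
Join a minimizer of $g$ to a maximizer by a self-avoiding path of single-site changes. It has at most $b^{-k}$ edges. In the sum
\[
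\mathcal E(g):=\sum_{i\in U}\E_\nu[\Var_\nu(g|X_{-i})]=\sum_{i\in U}\sum_{\{x,y\}}\nu(x)P_i(x,y)(g(x)-g(y))^2,
\]
each edge has weight at least $b^{k+1}$. By Cauchy--Schwarz, $(\max g-\min g)^2\le b^{-2k-1}\mathcal E(g)$.

Under any distribution, a nonnegative $f$ with $\E[f^2]=1$ satisfies
\[
\E[f^2\log f^2]\ge-2\log\E[f]\ge\Var(f).
\]
Applying this to each full conditional shows that $\mathcal E(g)$, averaged over $x_{-U}\sim\mu$, is at most $\sum_{i\in U}\I_i(\mu)$. Since $4b^{-3k-1}\le b^{-6k}$, this proves \eqref{eq:block}.

Now $\pi^o$ is a product over the connected components $U$ of the set of unobserved sites, and these components are independent of $X$. Write $|U|$ for the number of sites in $U$. By \eqref{eq:pinsker}, \eqref{eq:tensor} and data processing, both $S$ and $\E|v^o-\hat r^o|^2$ are at most $\E[\sum_U|U|\,\I_U(\mu)]$.

Let $k_i$ be the size of the component containing $i$, with $k_i=0$ if $i$ is observed. A given set of $k$ sites is unobserved with probability $(1-k/n)^m\le e^{-Ak}$. At most $(ed)^k$ connected sets of size $k$ contain $i$ \citep{borgs}. By the choice of $A$,
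\begin{equation}\label{eq:shatter}
\E\big[\mathbf 1(k_i\ge1)(qb^{-6})^{k_i}\big]\le\sum_{k\ge1}(edq\,b^{-6}e^{-A})^k\le1.
\end{equation}
Since $k\le q^k$, \eqref{eq:block} and \eqref{eq:shatter} give $\E[\sum_U|U|\,\I_U(\mu)]\le\I(\mu)$. As $m/n=A$, both bounds follow.
\end{proof}

Inequality \eqref{eq:shatter} also shows that enumerating the configurations of every component has polynomial expected cost.

\subsection{Proof of Theorem \ref{th:valid}}

\begin{proof}
Condition on the random numbers attached to all lists, so that every $r^o$ is fixed. Let $\bar R$ be the law of the pair $(o_m,x)$ used to define $\hat Z$, and let $R$ be its marginal on $\mathcal X$. Let $\bar\mu$ be the law of $(o_m,X)$ when $X\sim\mu$ is observed $m$ times, and define $\bar\pi$ likewise. The support of $\bar R$ contains that of $\bar\pi$, and $e^W=Z\bar\pi/\bar R$. Hence $\E[\hat Z]=Z$, and
\[
F(\mu)+\E_\mu[W]=\KL(\bar\mu\|\bar R)\ge\KL(\mu\|R).
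\]
This is the first inequality in \eqref{eq:key}. Define
\[
\varphi(o)=\frac1n\sum_i\KL(\mu_i^o\|r_i^o),\qquad\phi_k=\E_\mu[\varphi(o_k)].
\]
By the chain rule,
\begin{equation}\label{eq:chain}
F(\mu)+\E_\mu[W]=\sum_{k=0}^{m-1}\phi_k+S.
\end{equation}

We compare consecutive terms. Fix $o=o_k$ with $k<m$, and drop the superscript $o$. Under $\mu$, the next observation is $(j,a)$ with probability $\mu_j(a)/n$. With these weights, the average of $\mu_i^{(o,j,a)}$ is $\mu_i$. Call $\tilde r_i$ the average of $r_i^{(o,j,a)}$. Joint convexity of $\KL$ gives
\[
\E_\mu[\varphi(o_{k+1})|o_k=o]\ge\frac1n\sum_i\KL(\mu_i\|\tilde r_i).
\]
Using $\log y\le y-1$,
\[
\varphi(o)-\E_\mu[\varphi(o_{k+1})|o_k=o]\le\frac1n\sum_{i,c}\mu_i(c)\Big(\frac{\tilde r_i(c)}{r_i(c)}-1\Big)=\frac{v^\top Mv}{n^2}.
\]
Both $r_i$ and $r_i^{(o,j,a)}$ are probability vectors on the values feasible after $o$. Therefore $r^\top M=0$, however inaccurate the estimates are. With $\Delta=v-r$, we get $v^\top Mv=\Delta^\top M\Delta+\Delta^\top Mr$. By \eqref{eq:pinsker}, $|\Delta|^2\le\min(n\varphi(o),2n)$. Thus
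\[
\frac{v^\top Mv}{n^2}\le\frac\kappa m\varphi(o)+\frac2n\max\Big(0,\|M\|-\frac{\kappa n}m\Big)+\frac{\sqrt{2n}}{n^2}|Mr|\le\frac\kappa m\varphi(o)+\eta(o).
\]
It follows that $(1-\kappa/m)\phi_k\le\phi_{k+1}+\E_\mu[\eta(o_k)]$. Since $\kappa\le m/2$, we have $(1-\kappa/m)^{-m}\le e^{2\kappa}$, and so
\begin{equation}\label{eq:iterate}
\phi_k\le e^{2\kappa}\Big(\phi_m+\sum_{j=0}^{m-1}\E_\mu[\eta(o_j)]\Big),\qquad k<m.
\end{equation}

The entries of $r^{o_m}$ are at least $b$. By \eqref{eq:pinsker} and Lemma \ref{lem:terminal},
\[
m\phi_m\le\frac m{nb}\E_\mu|v^{o_m}-r^{o_m}|^2\le\frac2b\Big(A\{\I(\mu)+\zeta_0\}+\frac mn\E_\mu|\hat r^{o_m}-r^{o_m}|^2\Big).
\]
Combining this with \eqref{eq:chain}, \eqref{eq:iterate} and the bound on $S$ yields
\[
F(\mu)+\E_\mu[W]\le\Gamma\,\I(\mu)+\E_\mu[D].
\]
By \eqref{eq:dissip} and convexity of $F$, we have $\I(\mu)\le n\{F(\mu)-F(\mu K)\}$. Averaging over the random numbers proves \eqref{eq:key}. Finally $F(\pi_0)\le0$ because $\gamma\ge1$, and Lemma \ref{lem:lag} applies.
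\end{proof}

\subsection{Proofs of Theorem \ref{th:sharp} and Corollary \ref{cor:test}}

Here the constants in $O(\cdot)$ depend only on $\kappa$ and on the constants of the class. We may take $C=b\kappa/(15A)$. For sparse models we set $\omega=0$ and $\zeta=0$.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Call a feasible list $o$ \emph{good} if $\pi^o$ has relaxation time at most $C_1n$. Here $C_1=C$ for sparse models and $C_1=e^2C$ for Ising models. Let $\delta$ be the probability that Algorithm \ref{algo:main} computes $r^o$ for some list that is not good. This event depends only on the observations.

\emph{The exact matrix.} Let $r_*$ and $M_*$ be the versions of $r^o$ and $M^o$ built from the true predictive probabilities. By Bayes' rule, $M_*$ is the covariance matrix under $\pi^o$ of the variables $p_i(a|X)/\pi_i^o(a)$. In particular $M_*r_*=0$, and
\[
y^\top M_*y=\Var_{\pi^o}(f),\qquad f(x)=\sum_{i,a}y_{ia}\frac{p_i(a|x)}{\pi_i^o(a)}.
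\]
Suppose that $o$ is good. For a sparse model, $f=\sum_if_i(x_i)$ with $f_i(a)=y_{ia}/\pi_i^o(a)$. Then
\[
\Var_{\pi^o}(f)\le C\sum_i\E_{\pi^o}[f_i^2]\le C|y|^2/b .
\]
For an Ising model, $f$ is a constant plus $\omega w^\top J^{1/2}x$, where $w_i=\frac12\sum_a a\,y_{ia}/\pi_i^o(a)$ and $|w|^2\le8|y|^2$. Then
\[
\Var_{\pi^o}(f)\le e^2C\omega^2|J^{1/2}w|^2\le60\,C\beta\omega^2|y|^2 .
\]
In both cases $\|M_*\|\le\kappa n/m$.

\emph{Estimation errors.} Every atom of $\pi^o$ has mass at least $e^{-H}3^{-m}$. The random-scan Gibbs kernel is reversible and positive semidefinite. So for good $o$, after $N$ iterations it is within $(e^H3^m)^{1/2}e^{-N/(C_1n)}$ of $\pi^o$ in TV \citep[Chapter 12]{levin_peres}. For $c$ large enough this is at most $e^{-N/(2C_1n)}=O(N^{-1/2})$, since $N\ge n^2$. We project onto a convex set that contains $\pi_i^o$, which cannot increase the error. Hence
\[
\E|r_i^o-\pi_i^o|=O(N^{-1/2})\quad\text{for every good }o.
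\]
All nonzero entries of $r^o$ and $r_*$ lie in $[b,1]$. If $o$ and its extensions are good, each entry of $M^o-M_*$ therefore has expected absolute value $O(N^{-1/2})$. For such $o$,
\[
\eta(o)\le\|M^o-M_*\|+|(M^o-M_*)r^o|+|M_*(r^o-r_*)|,
\]
which gives $\E[\eta(o)]=O(n^2N^{-1/2})$. For every $o$, good or not, $\eta(o)=O(n^2)$.

Bayes' rule also gives
\begin{equation}\label{eq:W}
W-\log Z=\log\frac{\pi^{o_m}(x)}{\hat\pi^{o_m}(x)}+\sum_{k=1}^m\log\frac{\pi_{i_k}^{o_{k-1}}(a_k)}{r_{i_k}^{o_{k-1}}(a_k)}.
\end{equation}
The first term is at most $2\zeta(o_m)$ in absolute value, by Lemma \ref{lem:ising}. The sum has expected absolute value $O(m(N^{-1/2}+\delta))$.

For sparse models, $\hat r^{o_m}$ equals the exact vector $r_*$ at $o_m$. For Ising models, $\TV(\pi^{o_m},\hat\pi^{o_m})\le\min(1,2\zeta(o_m))$. The means of these two distributions then differ at each site by at most $\sqrt{8\zeta(o_m)}$, so $(m/n)|\hat r^{o_m}-r_*|^2\le4\beta n\zeta(o_m)$.

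We collect these estimates and use $\E[\zeta(o_m)]=O(\omega n^{3/2})$. For any law of the input,
\begin{equation}\label{eq:error}
\E|W-\log Z|+\E[D]=O\big(m^2n^2(N^{-1/2}+\delta)+\omega n^{5/2}\big).
\end{equation}
We have not yet used Assumption \ref{asm:gap}.

\emph{The probability $\delta$.} For sparse models the assumption gives $\delta=0$. For Ising models, suppose that $\bar n(o_k)\le1/(4\beta n)$ for all $k\le m$. One more observation changes $\bar n$ by at most $\omega^2$, so every list that is used has $\zeta\le1$. Multiplying a distribution by $e^\xi$ with $|\xi|\le1$, and renormalizing, changes its relaxation time by a factor of at most $e^2$. Indeed the variance and each expected conditional variance are minima of expected squares. By Lemma \ref{lem:ising} and the assumption, all these lists are good. Hoeffding's inequality then gives
\[
\delta\le2mn\exp\{-1/(8\beta^2n^3\omega^2)\}.
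\]
Since $\omega\le n^{-3}$ and $m=n/\omega^2$, we obtain $m^2n^2\delta\le2\omega^{-8}e^{-1/(8\beta^2\omega)}=O(\omega)$.

\emph{Conclusion.} For $c$ large enough, \eqref{eq:error} is at most $\epsilon/6$ for every input. Since $0\le\log Z\le H$ and $\PP(G>t)\le e^{-t/\Lambda}$,
\[
\log Z-\E[V_t]\le\epsilon/6+He^{-t/\Lambda}\le\epsilon/3,\qquad\E[B_{t,L}]\le2\epsilon/6+2\epsilon/3=\epsilon.
\]
Finally, by the inequalities of Pinsker and Jensen,
\[
\E|\hat Z/Z-1|=2\E[\TV(\bar\pi,\bar R)]\le\sqrt{2(\E_\pi[W]-\log Z)}\le\sqrt\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Take the smallest $1/\omega$ and $N$ allowed by Theorem \ref{th:sharp}, with $\epsilon^2/3$ in place of $\epsilon$. For every model in the class, $\zeta=O(n^2)$ and $D=O(m^2n^2)$. Also $|W|=O(H+m+n^2)$ by \eqref{eq:W}. Thus $|B_{t,L}|\le\bar B$ for a known $\bar B=O(H+m^2n^2)$. Average $\lceil18\bar B^2\epsilon^{-4}\log(1/\alpha)\rceil$ independent copies of $B_{t,L}$, and accept if the average is at most $2\epsilon^2/3$. By Hoeffding's inequality, a deviation of $\epsilon^2/3$ in a given direction has probability at most $\alpha$. The two claims follow from Theorems \ref{th:valid} and \ref{th:sharp}. Each copy uses $t+L+O(mnN^2)$ Gibbs updates, and other computations of polynomial expected cost.
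\end{proof}

\subsection{Proof of Proposition \ref{prop:sk}}

\begin{proof}
Fix $\rho\in(2\beta_0,1/2)$. With probability tending to one, $\|Q\|\le\rho$. Then $J=Q+\rho I_n$ satisfies $0\preceq J\preceq2\rho I_n$, and $H=O(n)$. \citet{ekz} prove that an Ising model with $0\preceq J\prec I_n$ and any field has relaxation time at most $n/(1-\|J\|)$. So Assumption \ref{asm:gap} holds with $C=1/(1-2\rho)$, and Theorem \ref{th:sharp} gives the first part.

For the second part, let $z\in\{-1,0,1\}^n$ have $k$ nonzero entries, with $1\le k\le n/10$. Outside the support of $z$, the entries of $Qz$ are independent $\mathcal N(0,\beta_0^2k/n)$ variables. Each exceeds $\frac12\beta_0\sqrt{k/n}$ in absolute value with probability more than $0.6$. So at least $n/2$ of them do, except with probability $e^{-c_0n}$, where $c_0>0$ is an absolute constant. Take $u>0$ small enough. By a union bound, with probability tending to one this holds for all $z$ with $1\le k\le un$.

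Let $x$ and $y$ differ at $k\le un$ sites, and take $z=(x-y)/2$. Since $|Qx|^2\le n/4$, at most $n/16$ entries of $Qx$ lie outside $[-2,2]$, and likewise for $Qy$. Hence there are at least $n/4$ sites $i$ with $x_i=y_i$ at which $(Qx)_i$ and $(Qy)_i$ lie in $[-2,2]$ and differ by at least $\beta_0\sqrt{k/n}$.

From $x$, site $i$ flips with probability $\{1-x_i\tanh((Qx)_i)\}/(2n)$. Under any coupling, an agreeing site starts to disagree with probability at least the absolute difference of its two flip probabilities. A disagreement disappears with probability at most $2/n$. The expected change in the Hamming distance is therefore at least
\[
\frac{\beta_0}{8\cosh^2(2)}\sqrt{\frac kn}-\frac{2k}n.
\]
For small $u$, this is at least some $c_1\in(0,1)$ whenever $un/2\le k\le un$. The distance changes by at most $2$ per step, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. So $e^{-c_1k/4}$ is a supermartingale while $k$ stays in this range.

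When the coupling starts, one state is uniform and independent of the other. Their distance exceeds $un$ except with exponentially small probability. To meet within $t$ coupled steps, the distance must at some step lie in $(un-2,un]$, and then fall below $un/2$ before exceeding $un$. By optional stopping, this has probability at most $e^{-c_1(un/2-2)/4}$ for each starting step. Thus $\PP(\tau^{(L)}-L\le t)\le(t+1)e^{-cn}$ for large $n$. The right-hand side of \eqref{eq:llag} is at least $\PP(\tau^{(L)}-L>t)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}

Now $F(\mu)=\int\mu\log(\mu/\gamma)$. Write $\Hel^2(\alpha,\nu)=\int(\sqrt\alpha-\sqrt\nu)^2$ for the squared Hellinger distance. It is jointly convex, and it is at most each of $\KL(\alpha\|\nu)$, $2\TV(\alpha,\nu)$ and $\int(\alpha-\nu)^2/\nu$. The next lemma adapts a comparison found in \citet{birge}.

\begin{Lem}\label{lem:hellinger}
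Let $\alpha$, $\alpha'$ and $r$ be probability densities on $E$, with $0<\alpha'\le q$ and $1/(N+1)\le r\le q$. Then $\KL(\alpha\|r)\le\KL(\alpha\|\alpha')+\ell\,\Hel^2(\alpha,r)$.
\end{Lem}

\begin{proof}
Let $\psi(\alpha,r)=\alpha\log(\alpha/r)-\alpha+r\ge0$, whose integral is $\KL(\alpha\|r)$. For $z\geq 0$,
\[
\psi(z^2,1)\le\{2+2\max(0,\log z)\}(z-1)^2.
\]
For $z\le1$ this is $\log y\ge(y-1)-(y-1)^2/2$ at $y=1/z$. For $z\ge1$ it is $\log z\le(z-1)(3z-1)/(4z-2)$. There the two sides agree at $z=1$, and their derivatives differ by $(z-1)^2(3z-1)/\{z(2z-1)^2\}\ge0$.

Where $\alpha\le9q$, it follows that $\psi(\alpha,r)\le\ell(\sqrt\alpha-\sqrt r)^2$. Where $\alpha>9q$, we have $\alpha\le\frac94(\sqrt\alpha-\sqrt r)^2$, and
\[
\psi(\alpha,r)-\psi(\alpha,\alpha')=\alpha\log(\alpha'/r)+r-\alpha'\le\alpha\ell/3\le\ell(\sqrt\alpha-\sqrt r)^2.
\]
Integrating over both regions proves the lemma.
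\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
\emph{Validity.} Fix $\sigma$ and the random numbers driving the probes from $x'$. Then $r_k$ depends only on $x_{\sigma_1},\dots,x_{\sigma_{k-1}}$, so $R(x)=\prod_kr_k(x_{\sigma_k})$ is a positive probability density. Hence $\E[\hat Z]=Z$. By the chain rule,
\begin{equation}\label{eq:chain2}
F(\mu)+\E_\mu[W]=\E[\KL(\mu\|R)]=\sum_{k=1}^n\E\big[\KL\big(\mu(x_{\sigma_k}\in\cdot\,|X_{\sigma_1},\dots,X_{\sigma_{k-1}})\,\big\|\,r_k\big)\big].
\end{equation}
In the $k$th term, $U$ is a uniform set of $u=n-k+1$ sites and $i=\sigma_k$ is uniform in $U$.

We use the principle that a distribution cannot move far without dissipating free energy, as in the speed limits of \citet{shiraishi}. Fix $U$ and run $T$ sweeps of $U$ from $\mu$. Let $\Delta_{U,i}$ be the total decrease of $F$ over the updates of site $i$. Then $\Delta_U=\sum_{i\in U}\Delta_{U,i}$ is the decrease over all $T$ sweeps.

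The law of $(X_{-U},X_i)$ changes only when site $i$ is updated. Call its successive values $\alpha_0,\dots,\alpha_T$. By \eqref{eq:dissip} and data processing, $\sum_j\KL(\alpha_{j-1}\|\alpha_j)\le\Delta_{U,i}$. The triangle inequality and Cauchy--Schwarz then give $\Hel^2(\alpha_0,\alpha_T)\le T\Delta_{U,i}$.

All the $\alpha_j$ have the same marginal on $X_{-U}$. Given $X_{-U}$, the density of $X_i$ under $\alpha_1$ is positive and at most $q$. Under $\alpha_T$ it is the conditional expectation of $p_k$, and $p_k$ is conditionally independent of $r_k$. Apply Lemma \ref{lem:hellinger} conditionally on $X_{-U}$, then the triangle inequality and convexity of $\Hel^2$. Given $(U,i)$, the $k$th term of \eqref{eq:chain2} is at most
\[
(1+2\ell T)\Delta_{U,i}+2\ell\,\E_\mu[\Hel^2(p_k,r_k)\,|\,U,i].
\]
Averaging over $i$ and $U$ and summing over $k$,
\[
F(\mu)+\E_\mu[W]\le3\ell T\sum_{u=1}^n\frac1u\E\big[\Delta_U\,\big|\,|U|=u\big]+\E_\mu[D].
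\]
The kernel $K$ selects size $u$ with probability at least $1/\{u(1+\log n)\}$. Moreover $F$ is convex, and the final sweeps cannot increase it. The sum over $u$ is therefore at most $(1+\log n)\{F(\mu)-F(\mu K)\}$. This proves \eqref{eq:key} whenever $F(\mu)$ is finite. Since $\pi_0\le\gamma$ we have $F(\pi_0)\le0$, and Lemma \ref{lem:lag} applies.

\emph{Size of the bounds.} By submultiplicativity, $T$ sweeps of any $U$ from any state give a law within $1/N$ of the conditional target in TV. In particular $\TV(\pi_s,\pi)\le1/N$ for $s\ge1$.

Fix $x$, $\sigma$ and $k$. Let $g_*\le q$ be the density of site $\sigma_k$ under $\pi(\cdot|x_{-U})$. A probe $g\le q$ has a mean $\bar g$ with $\Hel^2(\bar g,g_*)\le2/N$. The average of $N$ probes has expected squared Hellinger distance from $\bar g$ at most $N^{-1}\int\E[g^2]/\bar g\le q/N$. Hence
\[
\E[\Hel^2(p_k,g_*)]\le4q/N,\qquad\E[\Hel^2(r_k,g_*)]\le5q/N,
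\]
and $\E[D]\le36\ell nq/N$ for every input. By \eqref{eq:chain2} and Lemma \ref{lem:hellinger} with $\alpha=\alpha'=g_*$,
\[
0\le\E_\pi[W]-\log Z\le5\ell nq/N .
\]
The variable $W$ lies in $[-n\log q,\,H+n\log(N+1)]$, an interval of length at most $H+n\ell$. With $\epsilon'=(H+42\ell nq)/N$, we obtain
\[
|\E_{\pi_s}[W]-\log Z|+\E_{\pi_s}[D]\le\epsilon',\qquad s\ge1.
\]
The event $\{G\ge t\}$ has probability at most $1/N$, and on it $\log Z-\E[V_t|G]\le N\epsilon'$. Therefore $\log Z-\E[V_t]\le2\epsilon'$ and $\E[B_{t,L}]\le6\epsilon'$.
\end{proof}

\end{document}
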